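# Identification and Minimax Rates for an Unknown Archimedean Copula Based on Current Status Data for Three or More Lifetimes with a Common Censoring Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

When $d$ lifetimes are inspected at one common time, the data describe their joint distribution only along diagonals. This paper studies recovery of the whole distribution when the copula is Archimedean and both the generator and the margins are unknown. Recovery can fail for $d=2$. For $d\ge3$ the distribution is shown to be identified, and its Archimedean maximum likelihood estimator to be strongly consistent, if the generator is strict, the censoring time has full support, three margins share a right end point, and two of these have comparable tails. For equal margins, and under nondegeneracy conditions on a sufficiently wide interior window, the minimax $L_2$ rate for the copula on that window is determined up to logarithmic factors. The rate is governed by the Diophantine properties of the logarithms of the integers up to $d$. For $d=3$ its exponent, in the sense of an upper limit, is $3/(2\mu+4)$, where $\mu$ is the irrationality exponent of $\log3/\log2$. For all sufficiently large $d$ the exponent is $d/(2d+1)$.

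**Keywords and Phrases:** Archimedean Copula, Current Status, Identifiability, Irrationality Exponent, Minimax Rate, Shared Frailty, Small Divisors.

**AMS Classification:** 62G20; 62N01; 62H12; 11J82.

## 1 Introduction

Serological surveys, dental examinations and animal sacrifice experiments record, at a single visit, which of several events have occurred. Such multivariate current status data have been studied under two designs. When each lifetime has its own censoring time, Gao and Wellner (2013) showed under density conditions that the nonparametric maximum likelihood estimator (NPMLE) has Hellinger rate $n^{-1/3}$ up to logarithms. When the censoring time is common, only the margins and the diagonal sections are identifiable (Jewell, van der Laan and Lei, 2005). The dependence is then usually described by a parametric copula, as in Wang and Ding (2000). For the common design, Deng (2009) bounded the error of the NPMLE on the diagonal under the Gumbel–Hougaard copula, and asked for the rates under general Archimedean copulas.

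A rate on the diagonal says nothing by itself about the rest of the distribution. A bivariate Archimedean copula is determined by its diagonal under Frank's condition, that the diagonal has slope 2 at the point 1, but not in general (Alsina, Frank and Schweizer, 2006). Erdely, González-Barrios and Hernández-Cedillo (2014) and Wysocki (2015) gave multivariate versions. Schwarz, Jongbloed and Van Keilegom (2013) applied a result of this type to competing risks, and Di Bernardino and Rullière (2013) built an estimator on one. These arguments rely on the behaviour of the generator at an end point. Frank's condition excludes upper tail dependence, and hence the dependent Gumbel–Hougaard copulas. It is also of no help when the visits stay away from the end point.

This paper shows that a third lifetime makes end point regularity of the generator unnecessary. For equal margins, identification follows from the classical fact that two Schröder equations with multipliers 2 and 3 have essentially one common continuous solution (cf. Darsow and Frank, 1983). Our first result treats unequal and nonsmooth margins, under support and tail comparability conditions, and needs a different argument. Our second result is the minimax rate on an interior window, up to logarithms, for equal margins.

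Diophantine approximation is known to affect minimax rates in boxcar deconvolution (Johnstone and Raimondo, 2004), where the irrational number is a parameter of a linear experiment. Here the problem is nonlinear, and the irrational numbers are fixed by the number of lifetimes.

Section 2 gives the model and the conditions, and Section 3 defines the estimators. The theorems are stated in Section 4, and Section 5 discusses their limitations. All proofs are in the Appendix.

## 2 Notation and Assumptions

Let $\boldsymbol X=(X_1,\dots,X_d)$ have distribution function $F$ with margins $F_i$, and let the censoring time $C$ have distribution $G$. We observe $n$ independent copies of $(C,\boldsymbol\Delta)$, where $\Delta_i=I\{X_i\le C\}$. For nonempty $S\subset\{1,\dots,d\}$ put $F_S(t)=P(X_i\le t,\ i\in S)$. Unless stated otherwise, $d\ge3$.

Let $\phi:[0,\infty)\to[0,1]$ be continuous, with $\phi(0)=1$ and $\phi(\infty)=0$. It is *$s$-monotone* if $(-1)^k\phi^{(k)}\ge0$ on $(0,\infty)$ for $k\le s-2$, and $(-1)^{s-2}\phi^{(s-2)}$ is nonincreasing and convex. Its inverse $\psi$ on $(0,1]$ is the *generator*, which is called strict if $\psi(0+)=\infty$. By McNeil and Nešlehová (2009),
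$$A_\psi(\boldsymbol v)=\phi\{\psi(v_1)+\dots+\psi(v_d)\}$$
is a copula exactly when $\phi$ is $d$-monotone. Proportional generators give the same copula.

We call $F$ Archimedean if $F(\boldsymbol x)=A_\psi\{F_1(x_1),\dots,F_d(x_d)\}$. The variables may have either sign. Reversing time therefore covers Archimedean survival copulas, and in particular shared frailty models, for which $\phi$ is $s$-monotone for every $s$.

We always assume:

**(A1)** $F$ is Archimedean with continuous margins, and $C$ is independent of $\boldsymbol X$.

For identification and consistency we add:

**(A2)** $\psi$ is strict, and the support of $G$ is an interval containing the supports of all margins.

**(A3)** $F_1,F_2,F_3$ have the same right end point $M\le\infty$, and $\psi(F_1(t))/\psi(F_2(t))$ is bounded away from zero and infinity as $t\uparrow M$.

The ratio condition holds for every generator if $F_1=F_2$. It also holds if $1-F_1\asymp1-F_2$ and $\psi(1-\cdot)$ is regularly varying at zero. Some condition on the margins is unavoidable: if they are supported on successive disjoint intervals, the law of the data does not involve the copula.

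For the rates, fix an integer $s\ge d$, a constant $L$, and numbers $0<a'<a<b<b'<1$ with $1-a\ge d(1-b)$. Conditions (A2) and (A3) are replaced by:

**(S1)** All margins equal an unknown $H$, and $V=H(C)$ satisfies $P(V\in I)\ge|I|/L$ for every interval $I\subset[a',b']$.

**(S2)** $\psi$ belongs to the class $\Psi$ of generators for which $\phi$ is $s$-monotone, $\psi(b)=1$, and $|\phi'(2d\,\psi(a))|\ge1/L$.

When $s=d$, no smoothness is assumed beyond what every Archimedean $d$-copula has. Every strict generator then lies in $\Psi$ for some $L$, after rescaling. Neither $H$ nor $G$ needs a density. We write $\|\cdot\|$ for the norm of $L_2([a,b]^d)$.

Let $\langle x\rangle$ be the distance from $x$ to the nearest integer, and let $\alpha_k=\log_2k$. Define
$$m(j)=\max_{k\le d}\langle j\alpha_k\rangle,\qquad W(T)=\sum_{0<j<T}m(j)^{-2},\qquad r_n^2=\min_{T\in\{1,2,\dots\}}\left\{\frac{W(T)}n+T^{-2s}\right\}.\tag{2.1}$$
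The function $m$ is even and subadditive. It is positive at nonzero integers because $\alpha_3$ is irrational.

## 3 Estimators of $F(\boldsymbol x)$ and of the Copula

Let $p_F(c,\boldsymbol\delta)=P_F(\boldsymbol\Delta=\boldsymbol\delta\mid C=c)$, and let $l_n(F)$ be the sample mean of $\log p_F(C,\boldsymbol\Delta)$. An *Archimedean NPMLE* is any Archimedean $\hat F_n$ with $l_n(\hat F_n)\ge\sup l_n-1/n$. The supremum runs over all Archimedean distributions, with arbitrary generators and margins.

For the rates we use a minimum distance estimator. Its construction borrows the multiscale residual constraints of Nemirovski (2000). Under (S1),
$$E(\Delta_1\cdots\Delta_k\mid C)=\delta_k^\psi(V),\qquad\text{where }\ \delta_k^\psi(v)=\phi(k\psi(v)),\quad\delta_k^\psi(0)=0.$$

Put $\varepsilon=(\log n/n)^{1/3}$ and $N=\lceil n\varepsilon\rceil$. Sort the sample by $C$, cut it into consecutive groups of size $2N$, and discard the remainder. For $v\in[a,b]$, let $g(v)$ be the first group for which the mean of $\Delta_1$ over its first $N$ members is closest to $v$. Let $\bar Y_k(v)$ be the mean of $\Delta_1\cdots\Delta_k$ over the last $N$ members of $g(v)$. The residuals of a candidate generator are
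$$Z_k^\psi(v)=\bar Y_k(v)-\delta_k^\psi(\bar Y_1(v)),\qquad2\le k\le d.$$

Next we define test functions. Let $T=\lceil r_n^{-1/s}\rceil$. Let $T^*=2^{p^*}T$, where $p^*\ge0$ is the least integer for which $T^*\ge r_n^{-2/5}$. Put $B_0=\{1,\dots,T-1\}$. For $1\le p\le p^*$, obtain $B_p$ from the integers in $[2^{p-1}T,2^pT)$ by deleting one minimizer of $m$ from each interval $[iT,(i+1)T)$.

Split $B_p$ into sets $B_{pk}$ according to the least $k$ that attains the maximum in $m(j)$, and set
$$w_{pk}(u)=\sum_{j\in B_{pk}}\frac{e^{-2\pi\mathrm iju}}{e^{2\pi\mathrm ij\alpha_k}-1}.$$
Let $\mathcal W$ consist of all translates of the nonzero $w_{pk}$, normalized in $L_2[0,1]$. With $I$ ranging over the subintervals of $[a,b]$, define
$$Q_n(\psi)=\max_{2\le k\le d}\ \sup_I\left\{|I|^{-1/2}\left|\int_IZ_k^\psi\,dv\right|+\sup_{w\in\mathcal W}\left|\int_Iw(\log_2\psi(v))Z_k^\psi(v)\,dv\right|\right\}.$$

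Choose $\hat\psi\in\Psi$ with $Q_n(\hat\psi)\le\inf_\Psi Q_n+1/n$, and put $\hat A_n=A_{\hat\psi}$. Since $Q_n$ is continuous under uniform convergence of $\phi$, this choice can be made measurably from a countable dense set.

## 4 Asymptotic Properties of the Estimators

We begin with identification and consistency.

**Theorem 4.1.** *Let $d\ge3$ and assume (A1)–(A3). Then no other Archimedean distribution gives the same law of $(C,\boldsymbol\Delta)$, and every Archimedean NPMLE satisfies*
$$\sup_{\boldsymbol x\in\mathbb R^d}|\hat F_n(\boldsymbol x)-F(\boldsymbol x)|\to0\qquad\text{almost surely}.$$

The next theorem shows that $r_n$ is the minimax rate, up to logarithms, at every large sample size.

**Theorem 4.2.** *Let $s\ge d\ge3$ and let $L$ be sufficiently large. There is a constant $K$ such that the following hold for all large $n$.*

*(a) For all $(\psi,H,G)$ satisfying (A1), (S1) and (S2),*
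$$E\|\hat A_n-A_\psi\|^2\le Kr_n^2\log n.$$

*(b) For every continuous common margin $H$ and every $G$, even if both are known, every estimator $\tilde A$ satisfies*
$$\sup_{\psi\in\Psi}E\|\tilde A-A_\psi\|^2\ge\frac{r_n^2}{K\log n}.$$

To evaluate the rate, put
$$\kappa_d=\limsup_{j\to\infty}\frac{\log\{1/m(j)\}}{\log j}.$$
This is nonincreasing in $d$, and $\kappa_3=\kappa_4=\mu-1$, where $\mu$ is the irrationality exponent of $\log3/\log2$.

We use one published Diophantine estimate. The linear independence measure for $1,\log2,\log3$ of Wu and Wang (2014), which improves that of Salikhov (2007), implies
$$|p\log2+q\log3|\ge\max(|p|,|q|)^{-4.125}$$
for all but finitely many integer pairs $(p,q)$. Hence $m(j)\ge cj^{-4.125}$ for some $c>0$.

**Theorem 4.3.** *For $s\ge d\ge3$,*
$$\limsup_{n\to\infty}\frac{\log r_n}{\log n}=-\frac{s}{2s+\max(1,2\kappa_d)}.$$
*Moreover:*

*(a) $n^{-s/(2s+1)}\lesssim r_n\lesssim n^{-s/(2s+8.25)}$.*

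*(b) If $d=3$ or $d=4$, then $r_n\gtrsim n^{-s/(2s+2)}$.*

*(c) There is an absolute constant $d_0$ such that $r_n\asymp n^{-s/(2s+1)}$ whenever $d\ge d_0$.*

Let $\hat H_n$ be the univariate current status NPMLE computed from $(C,\Delta_1)$, and put $\tilde F_n(\boldsymbol x)=\hat A_n\{\hat H_n(x_1),\dots,\hat H_n(x_d)\}$.

**Corollary 4.1.** *Under (A1), (S1) and (S2),*
$$\left\{\int_{\{a\le H\le b\}^d}(\tilde F_n-F)^2\,dH^{\otimes d}\right\}^{1/2}=O_p\left(n^{-1/3}+r_n\sqrt{\log n}\right).$$
*This is $O_p(n^{-1/3})$ when $s\ge9$. In particular, one may take $s\ge9$ whenever $d\ge9$, and in shared frailty models for every $d\ge3$.*

**Remarks**

(i) The source of the arithmetic is as follows. Perturbing $\log_2\psi$ by $h(\log_2\psi)$ changes the $k$-th diagonal only through $h(u+\alpha_k)-h(u)$. If $h$ has period one, it is invisible in pairs. Its $j$-th Fourier mode is seen in larger subsets only with strength $m(j)$.

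(ii) For $d=2$, the perturbations (A.7) below all give the same law of the data when the margins are equal. Theorem 4.1 therefore fails at every dependent Gumbel–Hougaard copula. This is the known periodic ambiguity of Schröder's equation.

(iii) For $s=d=3$ the exponent is $3/(2\mu+4)$. It equals $3/8$ if and only if $\mu=2$, as is conjectured. Finding the numerical value of this minimax exponent is thus equivalent to finding $\mu$.

(iv) For a frailty generator, $s$ may be chosen arbitrarily large. Under (S1) and (S2) the copula is then estimable at rate $n^{-1/2+\epsilon}$ for any $\epsilon>0$, with no moment condition on the frailty.

(v) The diagonal bounds of Deng (2009) are slower than $n^{-1/3}$ and deteriorate as $d$ grows. The exponent in Theorem 4.3 improves with $s=d$, and Corollary 4.1 concerns a full $d$-dimensional cube.

## 5 Concluding Remarks

Under (A1)–(A3), one inspection of three lifetimes determines an Archimedean distribution that two lifetimes may leave undetermined. For equal margins, the statistical cost of passing from the diagonals to the copula is measured by the small divisor sum in (2.1).

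Several questions remain. The upper bound is proved only for equal margins and on an interior window, although the lower bound applies to every larger model. A factor $\log n$ separates the two bounds on the root mean squared error. The estimator $\hat A_n$ requires $s$ and $L$, and we have neither an efficient algorithm for it nor a rate for the Archimedean NPMLE. Finally, the value of $d_0$ given by our proof is very large.

## A Appendix

Notation introduced within a proof is local to it. Constants implied by $\lesssim$ and $O(\cdot)$ depend only on $d,s,a',a,b,b',L$ and on numbers fixed in the proof. For Theorem 4.1 we need the following rigidity lemma.

**Lemma A.1.** *Let $x_1,x_2,x_3$ be continuous nondecreasing functions on $[0,t_0]$ that vanish exactly at $0$, with $x_1/x_2$ bounded away from zero and infinity. Put $x_S=\sum_{i\in S}x_i$. Let $\eta$ be continuous and nondecreasing on $[0,\infty)$, with $\eta(0)=0$ and*
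$$\eta(x_S(t))=\sum_{i\in S}\eta(x_i(t))\qquad\text{for all }t\text{ and all }S\subset\{1,2,3\}.\tag{A.1}$$
*Then $\eta$ is linear near zero.*

*Proof. Step 1: normalization.* For some $c>0$, both $x_1$ and $x_2$ lie in $[cx_{12},(1-c)x_{12}]$. The function $\omega(x)=x+\eta(x)$ also satisfies (A.1). Hence $\omega(x)\le2\omega((1-c)x)$ for $x\le x_{12}(t_0)$. Iterating shows that $\omega(x_1)/\omega(x_2)$ is bounded away from zero and infinity.

Replace $x_i$ by $\omega(x_i)$ and $\eta$ by $\eta\circ\omega^{-1}$, change $c$ accordingly, and reparametrize so that $x_{123}(t)=t$. The hypotheses are preserved, and $\eta$ and the $x_i$ are now 1-Lipschitz. It suffices to treat this case.

*Step 2: scaling limits.* Put $q(x)=\eta(x)/x$, which is Lipschitz in $\log x$. Let $q^+$ and $q^-$ be its supremum and infimum on $(0,x_{12}(t_0)]$, and suppose that $q^-<q^+$.

By (A.1), $q(x_S)$ is a mean of the $q(x_i)$, $i\in S$, with positive weights. Applying this repeatedly with $S=\{1,2\}$ expresses $q(x)$, for $y\le x\le x_{12}(t_0)$, as a mean of values of $q$ on $[cy,y]$. So the maximum and minimum of $q$ on $[cy,y]$ tend to $q^+$ and $q^-$ as $y\to0$.

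For any $t_n\to0$, the functions $\eta(t_n\,\cdot)/t_n$ and $x_i(t_n\,\cdot)/t_n$ converge locally uniformly along a subsequence. The limit satisfies (A.1) on $[0,\infty)$, and $q^-\le q\le q^+$. In the limit, each of the sets $E^\pm=\{x>0:q(x)=q^\pm\}$ meets every interval $[cy,y]$.

*Step 3: all three functions are comparable.* Suppose that $x_i(t_n)/t_n\to0$ for some $i$ and some $t_n\to0$. Along a subsequence, another index $j$ has $x_j(t_n)\ge t_n/3$. Each $u\in(0,t_n/3]$ equals $x_j(t)$ for some $t\le t_n$, and the mean slope of $\eta$ on $[u,u+x_i(t)]$ is $q(x_i(t))\le q^+$.

Chain such intervals end to end. Their lengths are positive, nondecreasing along the chain, and $o(t_n)$. In the scaling limit we obtain $\eta(u')-\eta(u)\le q^+(u'-u)$ for $0<u<u'\le1/3$. This is false for $u\in E^-$ and $u'\in E^+$. After decreasing $c$, we therefore have $x_i(t)\ge ct$ for all three indices.

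*Step 4: counting alternations.* From now on work in one scaling limit. The closed sets $E^\pm$ are a positive logarithmic distance apart. Their union thus splits into compact maximal runs $K_l$, $l\in\mathbb Z$, arranged in increasing order and belonging alternately to $E^+$ and $E^-$. A bounded number of runs meet any interval $[cy,y]$. Write $\nu(x)=l$ for $x\in K_l$.

For nonempty $S'\subset S$ we have $x_{S'}=f_{S'S}(x_S)$, where $f_{S'S}$ is nondecreasing on $(0,\infty)$ and $cx\le f_{S'S}(x)\le x$. A mean with positive weights is extremal only if all its terms are. Hence $f_{S'S}$ maps $E^+$ into $E^+$ and $E^-$ into $E^-$.

It follows that $f_{S'S}$ maps increasing alternating sequences to increasing alternating sequences. Therefore $\nu(f_{S'S}(x))-\nu(x)$ is nondecreasing on $E^+\cup E^-$. Being bounded and integer valued, it is constant for large $x$. Let $k_S$ be this constant for $f_{S,\{1,2,3\}}$. By composition, the constant for $f_{\{i\}S}$ is $k_i-k_S$.

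Thus, for large $l$, every point of $K_{l+k_S}$ is a sum of one point from each $K_{l+k_i}$, $i\in S$. With $z_l=\min K_l$ and $y_l=\max K_l$,
$$z_{l+k_S}\ge\sum_{i\in S}z_{l+k_i},\qquad y_{l+k_S}\le\sum_{i\in S}y_{l+k_i}.$$

Let $|S|\ge2$. The first inequality gives $k_S>k_i$ for $i\in S$, so the equation $\sum_{i\in S}\rho^{k_i-k_S}=1$ has a unique root $\rho_S>1$. By induction, $z_l/\rho_S^l$ is bounded away from zero and $y_l/\rho_S^l$ is bounded above as $l\to\infty$. Since $z_l\le y_l$, we get $\rho_S=\lim z_l^{1/l}$, which does not depend on $S$. So a single $\rho>1$ satisfies
$$\rho^{k_S}=\sum_{i\in S}\rho^{k_i}\qquad\text{for all nonempty }S.\tag{A.2}$$

*Step 5: (A.2) is impossible.* If $k_1=k_2=k_3$, then 2 and 3 are both integer powers of $\rho$, contradicting the irrationality of $\alpha_3$. Otherwise, say $k_1<k_2$. Then $\rho$ is a root of $x^{k_{12}-k_1}-x^{k_2-k_1}-1$, so it is an algebraic unit. It therefore has a complex conjugate root $\rho'$ of its minimal polynomial with $0<|\rho'|<1$, and $\rho'$ also satisfies (A.2).

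Put $\zeta_i=\rho'^{\,k_i}$. For $i\ne j$ we have $|\zeta_i+\zeta_j|=|\rho'|^{k_{ij}}<|\zeta_i|$. This contradicts the identity
$$|\zeta_1+\zeta_2|^2+|\zeta_2+\zeta_3|^2+|\zeta_3+\zeta_1|^2=|\zeta_1|^2+|\zeta_2|^2+|\zeta_3|^2+|\zeta_1+\zeta_2+\zeta_3|^2.$$
Hence $q^-=q^+$. ∎

### The proof of Theorem 4.1

We first prove a deterministic statement: *if $F^{(n)}$ are Archimedean and $F_S^{(n)}\to F_S$ pointwise for every $S$, then $F^{(n)}\to F$ uniformly.*

Normalize the generators by $\psi_n(1/2)=\psi(1/2)=1$, and put $x_i=\psi(F_i)$. Where it is finite, $x_{12}(t)$ decreases continuously from $\infty$ to $0$ as $t\uparrow M$, and both summands are positive and monotone. This gives:

(∗) For each $x^*>0$ there is $c>0$ such that every $x\in[x^*,x^*+c]$ equals $x_1(t)+x_2(t)$ for some $t$ with $x_1(t),x_2(t)<x^*$.

In particular, each $v\in(0,1)$ satisfies $F_{12}(t)<v<\min\{F_1(t),F_2(t)\}$ for some $t$. For large $n$,
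$$\psi_n(F_{12}^{(n)}(t))\le2\psi_n\big(\min\{F_1^{(n)}(t),F_2^{(n)}(t)\}\big).$$
So $\psi_n$ eventually varies by at most a factor 2 on a fixed neighbourhood of $v$. The $\psi_n$ are therefore locally bounded on $(0,1)$.

By convexity, every subsequence has a further subsequence converging locally uniformly to some $\tilde\psi$, and $\tilde\psi(v)\le2(1-v)$ for $v\ge1/2$. The function $\eta=\tilde\psi\circ\phi$ satisfies (A.1) wherever the $x_i$, $i\in S$, are finite. Lemma A.1, with time running backwards from $M$, makes $\eta$ linear near zero. By (∗) and continuity it is linear everywhere, so $\tilde\psi=\psi$.

The copulas and the margins thus converge, and $F^{(n)}\to F$ pointwise. The convergence is uniform because $F$ is continuous. This proves the statement. By (A2), the law of the data determines all the $F_S$, so identification follows by taking a constant sequence.

For consistency we use the standard Hellinger argument (van de Geer, 2000). By inclusion–exclusion, each $p_{F'}(\cdot,\boldsymbol\delta)$ is a signed sum of at most $2^d$ monotone functions with values in $[0,1]$. These densities have finite $L_1$ bracketing numbers. By the Cauchy–Schwarz inequality, so do the functions $(p_{F'}/p_F)^{1/2}$ in $L_1(P)$, and they form a Glivenko–Cantelli class. Since $\frac12\log x\le\sqrt x-1$,
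$$-\frac1{2n}\le(\mathbb P_n-P)\sqrt{p_{\hat F_n}/p_F}-\frac12\sum_{\boldsymbol\delta}\int\left(\sqrt{p_{\hat F_n}}-\sqrt{p_F}\right)^2dG.$$
Hence $\hat F_{n,S}\to F_S$ in $L_1(G)$ almost surely. Monotonicity, the continuity of $F_S$ and (A2) turn this into pointwise convergence, and the deterministic statement applies. ∎

### The proof of Theorem 4.2(a)

We use Theorem 4.3(a), whose proof is independent of this one. Put $\sigma=\varepsilon^{3/2}=(\log n/n)^{1/2}$. A minimizer in (2.1) is at least $T$. So, for large $n$,
$$T\le W(T)\le nr_n^2,\qquad T^{-s}\le r_n,\qquad r_n^{-2/5}\le T^*\le2r_n^{-2/5}\lesssim n^{1/5}.\tag{A.3}$$

Call $f$ *regular* on an interval if $f^{(s-2)}$ is Lipschitz, and the supremum norms of $f,\dots,f^{(s-1)}$ and the total variation of $f^{(s-1)}$ are $O(1)$. By the product and chain rules, regularity is preserved under sums and products. It is also preserved under composition with, or inversion of, a regular monotone function whose derivative is bounded away from zero. Since $s\ge3$, regular functions have Lipschitz derivatives.

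For $\psi\in\Psi$, convexity gives $\psi(a)\ge(1-a)/(1-b)\ge d$. It also gives $x|\phi'(x)|\le1$, so $2d\psi(a)\le L$. Williamson's representation $\phi(x)=E(1-x/R)_+^{s-1}$, with $R>0$ (McNeil and Nešlehová, 2009), shows that $\phi$ is regular on $[1/2,\infty)$. Put
$$\Phi(u)=\phi(2^u),\qquad\ell=\log_2\psi,\qquad U=\ell(a),\qquad J=[0,U+\alpha_d].$$
Then $\alpha_d\le U\lesssim1$, and $|\Phi'|\asymp1$ on $[-1,U+\alpha_d+1]$. Thus $\ell$ is regular on a neighbourhood of $\Phi(J)$ of fixed width. Likewise $\delta_k=\Phi(\ell+\alpha_k)$ is regular on such a neighbourhood of $[a,b]$.

We shall repeatedly use integration by parts in the form
$$\left|\int_I\chi f\right|\le\big(\sup|\chi|+\operatorname{var}\chi\big)\sup_{I'\subset I}\left|\int_{I'}f\right|,\tag{A.4}$$
where $I'$ ranges over intervals. The proof rests on one probabilistic lemma and one analytic lemma.

**Lemma A.2.** *With probability $1-O(1/n)$, we have $\sup_{[a,b]}|\bar Y_1(v)-v|\lesssim\varepsilon$, and the true generator satisfies $Q_n(\psi)\lesssim\sigma$.*

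*Proof.* By (S1) and the Chernoff and Hoeffding bounds, the following hold with probability $1-O(1/n)$ for a suitable constant $K$:

- Every subinterval of $[a',b']$ of length $K\varepsilon$ contains at least $6N$ of the values $V$, and hence a complete group.
- Every half-group mean is within $3\varepsilon$ of its conditional expectation given the censoring times.

The mean of $V$ over the first half of $g(v)$ is then $v+O(\varepsilon)$. The interior of the range of $V$ in a group contains at most $2N$ sample values. So all values of $V$ in $g(v)$ are $v+O(\varepsilon)$. This proves the first claim, and shows that each set $\{v:g(v)=g\}$ has measure $O(\varepsilon)$.

Let $v_g$ be the mean of $V$ over the second half of $g$. Taylor expansion gives $Z_k^\psi(v)=\xi_{g(v)}+O(\varepsilon^2)$, where $\xi_g$ is the mean over that half of
$$\Delta_1\cdots\Delta_k-\delta_k(V)-\delta_k'(v_g)(\Delta_1-V).$$
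Given the censoring times and the first halves, these summands are independent, centred and bounded.

For a fixed $f\in L_2[a,b]$ we have $\int f(v)\xi_{g(v)}dv=\sum_gf_g\xi_g$, with $\sum_g|f_g|^2\lesssim\varepsilon\|f\|_2^2$. Hoeffding's inequality therefore gives $|\int fZ_k^\psi|\lesssim\sigma\|f\|_2$, outside a further event of probability at most $n^{-10}$.

Apply this to $f=1_I$ and $f=1_I\,w\circ\ell$, with the end points of $I$ and the translation of $w$ on a grid of mesh $n^{-2}$. There are $O(n^7)$ such functions. The discretization error is negligible, because $\|w\|_\infty+\|w'\|_\infty\lesssim T^{*3/2}$. For intervals with $|I|\le\varepsilon$, use instead $|Z_k^\psi|\lesssim\varepsilon$, which gives $|\int_IZ_k^\psi|\lesssim\sigma|I|^{1/2}$. ∎

**Lemma A.3.** *Let $h$ be regular on $J$, and put $R_k(u)=h(u+\alpha_k)-h(u)$ on $[0,U]$. Suppose that $\tau\ge n^{-1/2}$ and*
$$\left|\int_IR_k\right|\le\tau|I|^{1/2},\qquad\left|\int_IwR_k\right|\le\tau$$
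*for all intervals $I\subset[0,U]$, all $w\in\mathcal W$ and $2\le k\le d$. Then $\inf_c\|h-c\|_{L_2(J)}\lesssim\tau\sqrt n\,r_n$.*

*Proof.* Cut $[0,U]$ into $O(T)$ intervals of length at most $1/T$, on whose interiors $R_k^{(s-1)}$ has variation at most $1/T$. On each such $I$, $R_k$ is within $T^{-s}$ of a polynomial of degree less than $s$. By equivalence of norms, such polynomials satisfy $\sup_I|\Pi|\lesssim|I|^{-1}\sup_{I'\subset I}|\int_{I'}\Pi|$. Thus $\sup_I|R_k|\lesssim\tau|I|^{-1/2}+T^{-s}$, and
$$\|R_k\|_2^2\lesssim T\tau^2+T^{-2s}\lesssim\tau^2nr_n^2.\tag{A.5}$$

Fix a smooth $\chi$ supported in $(0,2)$ with $\sum_{i\in\mathbb Z}\chi(u+i)=1$. The function $\bar h(u)=\sum_i(\chi h)(u+i)$ is regular and has period one. For $u\in[0,U+1]$,
$$h(u)-\bar h(u)=\sum_i\chi(u+i)\{h(u)-h(u+i)\}.\tag{A.6}$$
Each difference in (A.6) telescopes into $O(1)$ translates of $\pm R_2$, with arguments in $[0,U]$.

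If $u\in[0,1]$, then $u+\alpha_k\in[0,U+1]$. Using (A.4), (A.6) and the translation invariance of $\mathcal W$, we obtain
$$\left|\int_0^1w(u)\{\bar h(u+\alpha_k)-\bar h(u)\}\,du\right|\lesssim\tau,\qquad w\in\mathcal W.$$
Let $c_j$ be the Fourier coefficients of $\bar h$. With $w_{pk}(u-x)$ in place of $w(u)$, the integral equals $\sum_{j\in B_{pk}}c_je^{2\pi\mathrm ijx}$. Since $|e^{2\pi\mathrm iy}-1|\ge4\langle y\rangle$, the polynomial $S_p(x)=\sum_{j\in B_p}c_je^{2\pi\mathrm ijx}$ satisfies
$$\|S_p\|_\infty^2\lesssim\tau^2\sum_{j\in B_p}m(j)^{-2}\lesssim\tau^22^pW(T).$$
For the last step, let $j^*$ be the index deleted from the interval containing $j$. Then $m(j-j^*)\le2m(j)$, so that interval contributes at most $8W(T)$ to the sum.

We now bound $\sum_{j\ge1}|c_j|^2$ in four parts. Regularity gives $|c_j|\lesssim j^{-s}$.

- The block $B_0$ contributes at most $\|S_0\|_\infty^2\lesssim\tau^2W(T)$.
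- For $p\ge1$, Jackson's theorem in $L_1$ (DeVore and Lorentz, 1993, Chapter 7) gives a trigonometric polynomial $\Pi$ of degree less than $2^{p-1}T$ with $\|\bar h-\Pi\|_1\lesssim(2^pT)^{-s}$. Hence
$$\sum_{j\in B_p}|c_j|^2=\int_0^1\overline{S_p}\,(\bar h-\Pi)\lesssim\tau W(T)^{1/2}T^{-s}2^{p(1/2-s)},$$
which is summable in $p$.
- The deleted indices contribute $O(\sum_{i\ge1}(iT)^{-2s})=O(T^{-2s})$.
- The indices $j\ge T^*$ contribute $O(T^{*\,-5})$.

By (A.3), these bounds give $\|\bar h-c_0\|_2\lesssim\tau\sqrt n\,r_n$. Equations (A.5) and (A.6) transfer this bound to $h$ on $[0,U]$. The identity $h(u+\alpha_d)=h(u)+R_d(u)$ transfers it to the rest of $J$. ∎

We now prove part (a). Work on the event of Lemma A.2, where also $Q_n(\hat\psi)\lesssim\sigma$. Mark objects belonging to $\hat\psi$ by a hat, and put $D_k=\delta_k-\hat\delta_k$. Then
$$\hat Z_k(v)-Z_k(v)=D_k(\bar Y_1(v)).$$
Averaging over intervals of length $\varepsilon$ gives $|D_k|\lesssim\varepsilon$ on $[a,b]$. Since $D_k'$ is Lipschitz, it follows that $|D_k'|\lesssim\varepsilon^{1/2}$ there. Consequently
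$$D_k=\hat Z_k-Z_k+O(\sigma)\quad\text{on }[a,b],\qquad\text{and}\qquad\left|\int_ID_k\right|\lesssim\sigma|I|^{1/2}.$$

Because $D_d(a)=O(\varepsilon)$, the function $h(u)=\hat\ell(\Phi(u))-u$ is regular on $J$. Let $c$ be its mean, and put $h_0=h-c$ and $\rho=\|h_0\|_{L_2(J)}$. The interpolation inequality $\|h_0'\|_2^2\lesssim\rho(\rho+\|h_0''\|_2)$ gives $\|h_0'\|_2\lesssim\rho^{1/2}$.

The criterion controls $\hat Z_k$ against $w(\hat\ell-c)$, whereas we need control against $w(\ell)$. In the variable $u=\ell(v)$, the difference of these two functions is $\Gamma(u)=w(u+h_0(u))-w(u)$. The maps $u\mapsto u+\theta h_0(u)$, $0\le\theta\le1$, have derivatives between positive constants, and $\|w^{(i)}\|_2\le(2\pi T^*)^i$. By the Cauchy–Schwarz inequality,
$$\sup|\Gamma|+\operatorname{var}\Gamma\lesssim\|\Gamma\|_1+\|\Gamma'\|_1\lesssim T^*\|h_0'\|_2+T^{*2}\rho\lesssim1+T^{*2}\rho.$$
By (A.4), therefore, $|\int_Iw(\ell)D_k|\lesssim\sigma(1+T^{*2}\rho)$.

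For $v=\Phi(u)$ with $u\in[0,U]$,
$$h(u+\alpha_k)-h(u)=\hat\ell(\delta_k(v))-\hat\ell(\hat\delta_k(v))=\hat\ell'(\delta_k(v))D_k(v)+O(\varepsilon^2).$$
The factor $\hat\ell'\circ\delta_k$ and the Jacobian $\ell'$ are bounded and have bounded variation. By (A.4) again, Lemma A.3 applies with $\tau$ a constant multiple of $\sigma(1+T^{*2}\rho)$. It yields
$$\rho\lesssim r_n\sqrt{\log n}\,(1+T^{*2}\rho).$$
Now $T^{*2}r_n\sqrt{\log n}\lesssim r_n^{1/5}\sqrt{\log n}\to0$. Hence $\rho\lesssim r_n\sqrt{\log n}$.

Finally, $\hat\psi(\phi(x))=2^cx+O(|h_0(\log_2x)|)$ on $[1,d\psi(a)]$, and $\hat\phi$ is 1-Lipschitz on $[1,\infty)$. With $x_i=\psi(v_i)$, this gives
$$|\hat A_n(\boldsymbol v)-A_\psi(\boldsymbol v)|\lesssim\Big|h_0\Big(\log_2\sum_ix_i\Big)\Big|+\sum_i|h_0(\log_2x_i)|.$$
Under Lebesgue measure on $[a,b]^d$, each argument of $h_0$ has a bounded density on $J$. So $\|\hat A_n-A_\psi\|\lesssim\rho$. The exceptional event adds $O(1/n)$ to the risk. ∎

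### The proof of Theorem 4.2(b)

Fix $\gamma\in(0,1)$. Call a smooth function $h$ of period one *admissible* if it has mean zero and $\max_{0\le i\le s}\|h^{(i)}\|_\infty\le\epsilon_0$. Perturb the Gumbel–Hougaard family by
$$\phi_h(x)=\exp\{-x^\gamma e^{h(\log_2x)}\}.\tag{A.7}$$
Write $\psi_h$ and $A_h$ for the corresponding generator and copula. Put $u_h=\log_2\psi_h$ and $R_k^h=h(\cdot+\alpha_k)-h$.

**Lemma A.4.** *If $\epsilon_0$ is small and $L$ is large, the following hold for all admissible $h$ and $g$.*

*(i) $\psi_h/\psi_h(b)\in\Psi$.*

*(ii) $\|A_h-A_g\|\gtrsim\|h-g\|_{L_2[0,1]}$.*

*(iii) For every $v\in(0,1)$, the chi-squared divergence between the two laws of $\boldsymbol\Delta$ given $V=v$ is at most a constant times*
$$\max_k\big\{\|R_k^h-R_k^g\|_\infty+\|(R_k^h)'\|_\infty\|h-g\|_\infty\big\}^2.$$

*Proof.* (i) For $1\le i\le s$, the $i$-th derivative of $x^\gamma e^{h(\log_2x)}$ equals
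$$x^{\gamma-i}\{\gamma(\gamma-1)\cdots(\gamma-i+1)+O(\epsilon_0)\},$$
and so has sign $(-1)^{i-1}$. By Faà di Bruno's formula, $\phi_h$ is $s$-monotone. The slope condition in (S2) holds uniformly in $h$ for large $L$.

(ii) Write $f(x)=\psi_g(\phi_h(x))=xq(\log_2x)$. Then $q(u)$ is the unique solution of $\gamma\log q+g(u+\log_2q)=h(u)$. So $q$ has period one, and $q-1=\gamma^{-1}(h-g)\{1+O(\epsilon_0)\}$ pointwise. Since $h-g$ has mean zero, $\inf_c\|q-c\|_2\gtrsim\|h-g\|_2$.

As $\psi_0(a)/\psi_0(b)\ge3$, there is a fixed interval $I=[x_0,5x_0/2]$ contained in every $\psi_h([a,b])$. For any periodic $q\in L_2[0,1]$, with $f(x)=xq(\log_2x)$, define
$$\mathcal Tq(\boldsymbol x)=f\Big(\sum_ix_i\Big)-\sum_if(x_i),\qquad\boldsymbol x\in I^d.$$
Integrating out $x_2,\dots,x_d$ shows that $\|q\|_2\lesssim\|\mathcal Tq\|_2+\|\mathcal Kq\|_2$. Here $\mathcal K$ is an integral operator with bounded kernel, and is therefore compact. It follows that $\mathcal T$ is bounded below on the orthogonal complement of its null space.

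If $\mathcal Tq=0$, applying $\partial_1-\partial_2$ in the sense of distributions shows that $f$ is affine on $I$. The relation $f(2x)=2f(x)$ then forces $q$ to be constant. Thus $\|\mathcal Tq\|_2\gtrsim\inf_c\|q-c\|_2$.

For our particular $q$, we have $\mathcal Tq(\boldsymbol x)=\psi_g(A_h(\boldsymbol v))-\psi_g(A_g(\boldsymbol v))$ with $v_i=\phi_h(x_i)$. So $\|\mathcal Tq\|_2\lesssim\|A_h-A_g\|$, which proves (ii).

(iii) The function $u_h(v)$ solves $\gamma u\log2+h(u)=\log\log(1/v)$. Hence $|u_h-u_g|\lesssim\|h-g\|_\infty$. Also $\delta_k(v)=v^{\beta_k}$, where $\beta_k=k^\gamma\exp R_k^h(u_h(v))$. It therefore suffices to bound the divergence by a constant times $|\boldsymbol\beta-\boldsymbol\beta'|^2$, for vectors near $\boldsymbol\beta^0=(k^\gamma)_k$ with $\beta_0=0$ and $\beta_1=1$.

A given pattern with $i$ ones has probability
$$\pi_i(v,\boldsymbol\beta)=\sum_{l=0}^{d-i}(-1)^l\binom{d-i}lv^{\beta_{i+l}}.$$
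For $i<d$, the ratio $\pi_i/\{(1-v)v^{\beta_i}\}$ extends to a jointly continuous function of $v\in[0,1]$ and $\boldsymbol\beta$. At $\boldsymbol\beta^0$ it is positive on all of $[0,1]$:

- At $v=0$ it equals one.
- For $0<v<1$ we have $\pi_i=E\{e^{-ixZ}(1-e^{-xZ})^{d-i}\}>0$, where $x=\psi_0(v)$ and $Z$ is positive stable.
- At $v=1$ it equals a positive multiple of $\int_0^\infty e^{-iy}(1-e^{-y})^{d-i}y^{-1-\gamma}dy$. This follows because $k^\gamma$ is proportional to $\int_0^\infty(1-e^{-ky})y^{-1-\gamma}dy$.

By compactness, $\pi_i\gtrsim(1-v)v^{\beta_i}$ near $\boldsymbol\beta^0$. For $i=d$ this bound is trivial. By the mean value theorem,
$$|\pi_i(v,\boldsymbol\beta)-\pi_i(v,\boldsymbol\beta')|\lesssim|\boldsymbol\beta-\boldsymbol\beta'|\,v^{\beta_{\max(i,1)}-1/4}\log(1/v).$$
The divergence is thus at most a constant times $|\boldsymbol\beta-\boldsymbol\beta'|^2v^{1/2}(\log v)^2/(1-v)$, and the factor involving $v$ is bounded. ∎

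Put $T_1=\lceil(r_n/2)^{-1/s}\rceil$. Then $T_1^sr_n\lesssim1$, and (2.1) gives $W(T_1)\ge3nr_n^2/4$. For a small $c>0$ and signs $\omega_j=\pm1$, define
$$\lambda=\frac{cr_n}{\{W(T_1)\log n\}^{1/2}},\qquad\theta_j=\frac\lambda{m(j)},\qquad h_\omega(u)=\sum_{0<j<T_1}\omega_j\theta_j\cos2\pi ju.$$
Then $\sum\theta_j^2=c^2r_n^2/\log n$ and $n\lambda^2\to0$.

By Hoeffding's inequality on a grid of $O(T_1)$ points, at least three quarters of the sign vectors satisfy $\|h_\omega\|_\infty\lesssim cr_n$. Call these vectors good. By Bernstein's inequality for trigonometric polynomials, they give admissible functions when $c$ is small.

Suppose that two good vectors differ only in coordinate $j$. The expression in braces in Lemma A.4(iii) is then
$$O\{\theta_jm(j)+\lambda T_1^2\theta_j\}=O(\lambda),$$
because $\theta_j\le r_n\lesssim T_1^{-s}$. At $v=0$ and $v=1$ the two conditional laws coincide. The laws of the two samples are therefore within total variation distance $1/2$ for large $n$, whatever $H$ and $G$ are.

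We finish with Assouad's argument. Given $\tilde A$, choose a good $\tilde\omega$ whose copula is nearest to it. By Lemma A.4(ii), every good $\omega$ satisfies
$$\|\tilde A-A_{h_\omega}\|^2\gtrsim\sum_j\theta_j^2I\{\tilde\omega_j\ne\omega_j\}.$$
For each $j$, at least half of the edges of the sign cube in direction $j$ have two good end points. On each such edge, the two error probabilities sum to at least $1/2$. Averaging over the good vectors gives a maximal risk $\gtrsim\sum\theta_j^2\asymp r_n^2/\log n$. ∎

### The proof of Theorem 4.3

For $T\ge2$ we have $W(T)\ge T$, which gives the lower bound in (a). If $d\le4$, then $m(j)=\langle j\alpha_3\rangle$. Dirichlet's theorem gives $0<j<T$ with $m(j)\le1/T$. So $W(T)\ge T^2$, which proves (b).

Suppose that $m(j)\gtrsim j^{-\kappa}$ for some positive $\kappa\ne1/2$. Take the $i$ indices in $(0,T)$ with the smallest values of $m$, together with $0$. Two of these integers differ by at most $T/i$. By subadditivity, the $i$-th smallest value of $m$ is $\gtrsim(i/T)^\kappa$. Hence
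$$W(T)\lesssim\sum_{0<i<T}(T/i)^{2\kappa}\lesssim T^{\max(1,2\kappa)},\qquad r_n\lesssim n^{-s/\{2s+\max(1,2\kappa)\}}.\tag{A.8}$$
This proves the upper bound in (a), and the upper bound on the limit superior.

If $0<\kappa<\kappa_d$, then $m(j)\le j^{-\kappa}$ for infinitely many $j$. For such $j$, take $n=\lceil j^{2s+2\kappa}\rceil$. Considering $T\le j$ and $T>j$ separately in (2.1) gives $r_n\gtrsim j^{-s}\asymp n^{-s/(2s+2\kappa)}$. Together with (a), this proves the formula for the limit superior.

By (A.8), part (c) follows once $\kappa_d<1/2$ for some $d$. We prove this with simultaneous Padé approximants of the kind used by Rhin and Toffin (1986). For a large integer $N$, put
$$\theta_i=\log(1+i/N),\qquad\Pi(x)=\prod_{i=0}^6(x-N-i).$$
For $\nu\ge1$ let $D_\nu=\operatorname{lcm}(1,\dots,6\nu+6)$, which grows at most exponentially in $\nu$. For $0\le l\le6$ and $1\le i\le6$, termwise integration gives
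$$D_\nu\int_N^{N+i}x^{l-\nu-1}\Pi(x)^\nu\,dx=q_l\theta_i-p_{li},$$
where $q_l/D_\nu$ is the coefficient of $x^\nu$ in $x^l\Pi^\nu$.

The $p_{li}$ are integers. Indeed, for $e<\nu$, the coefficient of $x^e$ in $x^l\Pi^\nu$ is divisible by $(N+i)^{\nu-e}$ for each $0\le i\le6$. Direct estimation gives
$$|q_l|\lesssim(KN^6)^\nu,\qquad|q_l\theta_i-p_{li}|\lesssim(K/N)^\nu,$$
where $K$ is absolute and the implied constants depend only on $N$.

The seven vectors $(q_l,p_{l1},\dots,p_{l6})$ are linearly independent. A vanishing combination corresponds to a polynomial $B$ of degree at most 6 such that $B\Pi^\nu x^{-\nu-1}$ has zero residue at the origin and zero integral over each $[N,N+i]$. Its primitive vanishing at $N$ has the form $S(x)/x^\nu$ with $\deg S\le7\nu+6$. This primitive vanishes to order $\nu+1$ at seven points, so $S=0$ and $B=0$.

Let $y_0\ge1$ be an integer, let $y_i$ be the integer nearest to $y_0\theta_i$, and put $\delta=\max_i\langle y_0\theta_i\rangle$. The vector $(y_0,\dots,y_6)$ and six of the vectors above have a nonzero integer determinant. Subtracting multiples of the first column from the others and expanding gives
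$$1\lesssim y_0(K/N)^{6\nu}+\delta(K^6N)^\nu.$$
Choose the least $\nu$ for which the first term can be absorbed on the left. Then
$$\max_i\langle y_0\theta_i\rangle\gtrsim y_0^{-\lambda},\qquad\lambda=\frac{\log(K^6N)}{6\log(N/K)}.\tag{A.9}$$
Since $\lambda\to1/6$ as $N\to\infty$, we may fix $N\ge6$ with $0<\lambda<1/5$. Let $d\ge N+6$.

For $j\ge1$, write $m=m(j)$ and $\xi=j/\log2$. Then $\xi\theta_i=j\alpha_{N+i}-j\alpha_N$, so $\langle\xi\theta_i\rangle\le2m$. By Dirichlet's theorem there are integers $1\le q\le m^{-1/2}$ and $y_0$ with $|q\xi-y_0|\le m^{1/2}$. It follows that
$$1\le y_0\le3jm^{-1/2},\qquad\langle y_0\theta_i\rangle\le3m^{1/2}.$$
Now (A.9) gives $m\gtrsim j^{-2\lambda/(1-\lambda)}$, and $2\lambda/(1-\lambda)<1/2$. ∎

### The proof of Corollary 4.1

A copula is 1-Lipschitz in each argument, so
$$|\tilde F_n-F|(\boldsymbol x)\le\sum_i|\hat H_n-H|(x_i)+|\hat A_n-A_\psi|\{H(x_1),\dots,H(x_d)\}.$$
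The univariate NPMLE satisfies $\|\hat H_n-H\|_{L_2(G)}=O_p(n^{-1/3})$ for any $H$ and $G$ (van de Geer, 2000, Section 7.4). By (S1), $dH\le L\,dG$ on $\{a\le H\le b\}$, which controls the first sum. The last term has norm $\|\hat A_n-A_\psi\|$, and Theorem 4.2(a) applies to it. If $s\ge9$, then $s/(2s+8.25)>1/3$, and Theorem 4.3(a) completes the proof. ∎
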